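\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\hash}{\mathsf{hash}}
\newcommand{\bias}{\mathsf{bias}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{The Cost of Removing Membership Queries from Testable Learners}
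\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lange and Qiao \cite{LQ25} proved that a testable agnostic learner with membership queries yields a distribution-specific agnostic learner that uses only random examples. They conjectured that the new learner can itself be made testable, and they asked what holds for semi-agnostic learners, whose error is $c\cdot\opt+\eps$.

We prove their conjecture, for every concept class and every family of marginal distributions. For every constant $c>1$, we turn a time-$t$ testable learner with queries into a sample-based testable learner whose error guarantee is larger by a factor of only $1+\gamma$, for any constant $\gamma>0$. The new learner uses polynomially many examples and runs in time $(t/\eps)^{O(c\log(1/\eps))}$.

Finally, we show that under the randomized Exponential Time Hypothesis, queries give a quasi-polynomial speedup for every constant $c>1$, and that for $c\ge2$ our exponent is optimal in both $c$ and $\eps$. Under this hypothesis, $c=1$ is therefore the only constant ratio at which queries can always be removed at polynomial cost.
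\end{abstract}

\section{Introduction}

Most efficient agnostic learners rely on an assumption about the marginal distribution of the data, and the user typically cannot check it. In the \emph{testable learning} model of Rubinfeld and Vasilyan \cite{RV23}, the learner may decline to answer by outputting $\bot$. In return, it must meet two requirements with high probability.
\begin{itemize}
\item \textbf{Soundness:} On every distribution, any hypothesis it returns has error at most $c\cdot\opt+\eps$, where $\opt$ is the least error of a concept in the class.
\item \textbf{Completeness:} When the marginal satisfies the assumption, it returns a hypothesis, whatever the labels are.
\end{itemize}
The learner is called \emph{agnostic} when $c=1$ and \emph{semi-agnostic} when $c>1$.

\subsection{Membership Queries in Agnostic and Testable Learning}

A membership query reveals the label of a point chosen by the learner. Feldman \cite{Fel09} showed that such queries do not help distribution-free agnostic learners, and that they do help distribution-specific ones if one-way functions exist. Testable learning lies between these two settings.

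Lange and Qiao \cite{LQ25} studied \emph{testable learning with queries} (TL-Q). Their main theorem converts a time-$t$ TL-Q algorithm into a sample-based learner with time $\poly(t/\eps)$ and error $\opt+(1-1/c)+O(\eps)$. The theorem has three limitations. The learner it produces is not testable. For $c>1$, its error does not tend to zero with $\opt$ and $\eps$. It also applies only to marginals of small collision probability. They conjectured that the first limitation can be removed and posed the second as an open problem.

\subsection{The Cost of Removing Queries}

\begin{question}
How much time does a sample-based testable learner need in order to match a given TL-Q algorithm?
\end{question}

In the agnostic case we confirm the conjecture, with no condition on the marginals.

\begin{theorem}[Theorem~\ref{thm:agnostic}, informal]
An agnostic TL-Q algorithm with time $t$ yields a sample-based agnostic \emph{testable} learner with time $\poly(t/\eps)$, for the same class and the same marginals.
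\end{theorem}

For instance, the $2^{\Omega(n)}$ sample lower bound of \cite{RV23} for testably learning monotone functions now applies to the total number of examples and queries. This is the case that \cite{LQ25} single out as beyond their method.

In the semi-agnostic case we preserve testability and almost preserve the approximation ratio.

\begin{theorem}[Theorem~\ref{thm:semi}, informal]
Fix $c\ge1$ and $\gamma\in(0,1]$. A TL-Q algorithm with error $c\cdot\opt+\eps$ and time $t$ yields a sample-based testable learner with error $(1+\gamma)(c\cdot\opt+\eps)$. The new learner uses $\poly(t/\eps)$ examples and time $(t/\eps)^{O(c\gamma^{-2}\log(1/\eps))}$.
\end{theorem}

The growth of the exponent is necessary, so the semi-agnostic analogue of the conjecture is false under a standard hypothesis.

\begin{theorem}[Theorem~\ref{thm:lower}, informal]
Assume the randomized Exponential Time Hypothesis, fix $c>1$, and let $\eps=1/n$. Some class on $\zo^n$ has a $\poly(n)$-time TL-Q algorithm with error $c\cdot\opt+\eps$ over the uniform distribution, while every sample-based testable learner for it needs time $n^{\Omega((c-1)\log(1/\eps))}$. This holds whatever approximation ratio the sample-based learner is allowed.
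\end{theorem}

\subsection{Technical Overview}

Let $\A$ be a TL-Q algorithm. For a function $r:\X\to[0,1]$, let $\A_r$ be the sample-based algorithm that runs $\A$ and answers a new query $x$ with a coin of bias $r(x)$. By an extension of the filtering argument of \cite{LQ25}, $\A_r$ is sound on every sufficiently spread distribution. It is guaranteed to be complete, however, only when the labels of its examples also follow $r$.

We therefore reshape the real data so that its labels appear to follow $r$. We keep an estimate $p$ of the true label probabilities, and we reweight and pad the data in a way that would be exactly right if $p$ were correct. If $\A_r$ accepts synthetic data but rejects the reshaped data, a hybrid argument finds a test on which $p$ is wrong, and we improve $p$. After polynomially many improvements, $\A_r$ must accept. For $c=1$ it suffices to take $r=1/2$ and round $p$ to a classifier.

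For $c>1$, the reshaping can raise $\opt$, and $\A$ multiplies the increase by $c$. Thus $r$ has to be close to $p$. But evaluating $p$ takes many evaluations of $r$, so each replacement of $r$ by $p$ multiplies the running time by a polynomial. We show that few replacements are needed. A classifier of error $\eta\ge\eps$ gives an initial $r$ of logarithmic loss $O(\eta\log(1/\eps))$. For constant $\gamma$, either $\A$ returns a good classifier or the replacement lowers the loss by $\Omega(\eta/c)$. So a good classifier appears within $O(c\log(1/\eps))$ replacements. It is an output of $\A$, hence cheap to evaluate, and we restart from it.

\subsubsection{Why the Recursion Is Needed}

Our hard class uses polynomials $V_0,\dots,V_\ell$. The first is easy to compute, each of the others is a sum of $n$ values of its predecessor, and the last solves 3-SAT. Each $V_k$ defines a set $S_k$ of density about $(1-1/c)^2$, and all later concepts vanish outside $S_k$.

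If a $1/c$ fraction of the positive examples avoid $S_k$, then those concepts cannot beat the zero function by a factor of more than $c$. Otherwise, under the uniform distribution, the target function is correlated with $S_k$, and queries to it give a fast program for $V_k$. A query learner can thus climb the levels at polynomial cost. A sample-based testable learner must distinguish distributions that differ only at level $k$, for each $k$, and we use this to compute $V_\ell$.

\subsection{Related Work and Discussion}

\paragraph{Queries in testable learning.}
The closest work is \cite{LQ25}. The idea of answering queries with a random function, and filtering the marginal to agree with it, is theirs; Feldman's distribution-free reduction \cite{Fel09} is a precursor. Bun, Desai and Ferreira Pinto \cite{BDF26} use queries to make testable learners proper. Their results do not concern speedups over improper sample-based learners.

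\paragraph{Refutation, boosting and indistinguishability.}
Hybrid arguments turn refutation into learning in \cite{Vad17,KL18}. The comparison of errors in our agnostic proof follows distribution-specific agnostic boosting \cite{KK09,Fel10}. Updating a predictor until it fools a family of tests is the method of \cite{TTV09,HKRR18}. Dwork et al.\ \cite{DKRRY21} study tests that may query the predictor. They meet the same recursive growth in cost, and they prove a lower bound using self-reducible functions, which inspired ours. Their general construction is exponential in the inverse accuracy, which here would mean exponential in the sample complexity of $\A$. The level-by-level reconstruction in Section~\ref{sec:lower} is the bootstrapping technique of \cite{IW01,TV07}.

\subsubsection{Directions for Future Work}

We have not optimized the polynomial overheads. Our lower bound concerns testable learners, and the concepts it uses take quasi-polynomial time to evaluate. We leave open whether a similar bound holds for a natural class, or against sample-based learners that need not be testable. The best dependence on $\gamma$ is also open.

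\section{Preliminaries}

\subsection{Measures and Errors}

Throughout, $\X=\zo^n$, $\mcC$ is a class of functions $\X\to\zo$, and $\mcF$ is a family of distributions on $\X$. For a nonnegative measure $Q$ on $\X\times\zo$, let $Q_\X$ be its marginal, and put
\[
Q(\psi)=\sum_{x,y}Q(x,y)\psi(x,y),\qquad
\err_Q(h)=\sum_xQ(x,1-h(x)),\qquad
\opt_Q=\min_{g\in\mcC}\err_Q(g).
\]
We omit the subscript for the learner's input distribution. We write $a_+=\max(a,0)$.

\subsection{Testable Learning}

\begin{definition}[\cite{RV23,LQ25}]
Let $c\ge1$ and $\eps\in(0,1/2]$. A \emph{$(c,\eps)$-TL-Q algorithm} for $\mcC$ over $\mcF$ receives independent examples $(x,f(x))$ with $x\sim D$, and may query $f$. It outputs a hypothesis $h$ or $\bot$. For every distribution $D$ and every $f:\X\to\zo$, we require:
\begin{itemize}
\item \emph{Soundness:} $\Pr[h\ne\bot\text{ and }\err(h)>c\cdot\opt+\eps]\le1/10$.
\item \emph{Completeness:} if $D\in\mcF$, then $\Pr[h=\bot]\le1/10$.
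\end{itemize}
A \emph{sample-based testable learner} with a given error bound is defined in the same way, without queries. It \emph{handles random labels} if its guarantees hold for all distributions on $\X\times\zo$.
\end{definition}

A time bound also bounds the time needed to evaluate the hypothesis, and is at least $n$.

\subsection{Hybrid Tests}

Let $T$ be a randomized $\zo$-valued algorithm on $m$ examples, and let $Q,Q'$ be distributions of examples. A \emph{hybrid test} for $(T,Q,Q')$ is drawn as follows. Choose $i\in[m]$ uniformly, fill positions before $i$ from $Q$ and positions after $i$ from $Q'$, and fix the coins of $T$ at random. Let $\phi(x,y)$ be the output of $T$ with $(x,y)$ in position $i$. Telescoping gives
\begin{equation}\label{eq:hybrid}
\E_\phi\,[Q(\phi)-Q'(\phi)]=\frac1m\Bigl(\E_{S\sim Q^m}T(S)-\E_{S\sim (Q')^m}T(S)\Bigr).
\end{equation}

\section{From Queries to Samples in Testable Learning}

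In this section, $\A$ is a $(c,\eps)$-TL-Q algorithm for $\mcC$ over $\mcF$ with $m\ge1$ examples, $q$ queries and time $t$. We prove two theorems.

\begin{theorem}\label{thm:agnostic}
For every $\xi\in(0,1)$, there is a sample-based testable learner for $\mcC$ over $\mcF$ with error
\[
\opt+\tfrac12(1-1/c)+\eps+\xi.
\]
It uses $\poly(m,q,c,1/\xi)$ examples and time $\poly(t,c,1/\xi)$. It can be made to handle random labels if $(m+(q+c)/\xi)\|D\|_2$ is below a small absolute constant for all $D\in\mcF$.
\end{theorem}

For $\xi=\eps$, the last condition follows from the hypotheses of the main theorem of \cite{LQ25}.

\begin{theorem}\label{thm:semi}
For every $\gamma\in(0,1]$, there is a sample-based testable learner for $\mcC$ over $\mcF$ with error $(1+\gamma)(c\cdot\opt+\eps)$. It uses $\poly(m,q,c,1/\gamma,1/\eps)$ examples and time
\[
\Bigl(\frac{ct}{\gamma\eps}\Bigr)^{O(c\gamma^{-2}\log(1/\eps))}.
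\]
It is proper if $\A$ is. It can be made to handle random labels if $\sup_{D\in\mcF}\|D\|_2$ is at most the inverse of a fixed polynomial in $m,q,c,1/\gamma,1/\eps$.
\end{theorem}

\subsection{Preprocessing the Input}\label{sec:prep}

Each proof will choose parameters $\xi,\rho\in(0,1/4]$ and $W\ge2$. Set
\[
\sigma=\frac{10^{-4}}{m+(q+c)/\xi},\qquad \nu=\frac{\sigma}{4\sqrt W},\qquad \Lambda=\ln(1/\rho).
\]
Let $D$ be the marginal of the input. We first find a set $H$ of points with known, deterministic labels such that
\begin{equation}\label{eq:light}
\sum_{x\notin H}D(x)^2\le\nu^2.
\end{equation}

When the labels come from a function, we store $k=\lceil100/\nu^2\rceil$ examples and let $H$ be their points. The left side of \eqref{eq:light} has expectation $\sum_xD(x)^2(1-D(x))^k\le1/k$, so \eqref{eq:light} holds with probability at least $0.99$.

To handle random labels, we instead take $H=\emptyset$, draw $\lceil5/\nu^2\rceil$ independent pairs of points, and reject if the two points of some pair coincide. If \eqref{eq:light} is false, this rejects with probability at least $0.99$. If $\|D\|_2\le\nu/25$, it rejects with probability at most $0.01$. This is the only use of the conditions on $\|D\|_2$ in the theorems. From now on we assume \eqref{eq:light}.

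Next, we flip the label of each example outside $H$ independently with probability $\rho$. Call the resulting distribution $P$. The error of any classifier changes by at most $\rho$, and $P(1\mid x)\in[\rho,1-\rho]$ for $x\notin H$.

\begin{definition}[Predictor]
A \emph{predictor} is a function $p:\X\to[0,1]$ that equals the stored label on $H$ and lies in $[\rho,1-\rho]$ elsewhere. We write $p(1\mid x)=p(x)$, $p(0\mid x)=1-p(x)$ and $D_p(x,y)=D(x)p(y\mid x)$. The \emph{loss} of $p$ is $L(p)=\E_{P}[-\ln p(y\mid x)]\in[0,\Lambda]$.
\end{definition}

\subsection{Answering Queries with a Predictor}

For a predictor $r$, the algorithm $\A_r$ takes examples $(x_i,y_i)_{i\le m}$ and defines a function $F$ as follows. It sets $F(x_i)=y_i$, using the first occurrence of a repeated point. All other values $F(x)$ are drawn independently from $r(\cdot\mid x)$. It then runs $\A$ on $(x_i,F(x_i))_{i\le m}$ with oracle $F$. Values of $F$ are drawn only when needed: the $j$th new query $x$ is answered by comparing $r(x)$ with the $j$th of $q$ uniform random numbers.

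\begin{lemma}\label{lem:sim}
Let $r$ be a predictor with $r(y\mid x)\ge1/W$ for all $x\notin H$ and $y$. Let $Q$ be a distribution that gives each point of $H$ its stored label and satisfies $W\sum_{x\notin H}Q_\X(x)^2\le\sigma^2$. Run $\A_r$ on $m$ examples from $Q$.
\begin{enumerate}
\item The probability that it outputs a hypothesis $h$ with $\err_Q(h)>c\cdot\opt_Q+\eps+\xi$ is at most $0.15$.
\item If $Q=D_r$ and $D\in\mcF$, it rejects with probability at most $0.15$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a function $F$ that has the stored labels on $H$, define
\[
\mu_F(x)=\frac{Q(x,F(x))}{r(F(x)\mid x)},\qquad Z_F=\sum_x\mu_F(x),\qquad e_F(h)=\sum_{x:\,h(x)\ne F(x)}\mu_F(x).
\]
In the \emph{ideal experiment}, we draw every value of $F$ independently from $r$, and run $\A$ with target $F$ and marginal $\mu_F/Z_F$. We abort if $Z_F=0$. In this experiment $\E Z_F=1$, and $\E e_F(g)=\err_Q(g)$ for each fixed $g$. Both quantities are sums of independent terms, with variance at most
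\[
\E\sum_{x\notin H}\mu_F(x)^2=\sum_{x\notin H}\sum_y\frac{Q(x,y)^2}{r(y\mid x)}\le\sigma^2.
\]
By Chebyshev's inequality, each is within $20\sigma$ of its mean except with probability $1/400$.

\paragraph{The ideal experiment is close to $\A_r$.}
Call $(F,x_1,\dots,x_m)$ \emph{typical} if $|Z_F-1|\le20\sigma$ and no point outside $H$ is repeated. By the last display and a union bound over pairs, an ideal outcome is atypical with probability at most $1/400+m^2\sigma^2$. In a run of $\A_r$, a typical outcome has probability
\[
\prod_{x\in\X}r(F(x)\mid x)\cdot\prod_{i=1}^m\mu_F(x_i).
\]
This equals its ideal probability times $Z_F^m\ge1-20m\sigma$. Since $m\sigma\le10^{-4}$, the two experiments are within total variation distance $0.005$, jointly with the output of $\A$. If $Q=D_r$, then $\mu_F=D$ for every $F$, and the second claim follows from the completeness of $\A$.

\paragraph{Soundness.}
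Fix $g\in\mcC$ with $\err_Q(g)=\opt_Q$. In the ideal experiment, except with probability $0.1+2/400$, any output $h\ne\bot$ satisfies
\[
e_F(h)\le c\cdot e_F(g)+\eps Z_F\le c\cdot\opt_Q+\eps+40c\sigma.
\]
The same therefore holds for $\A_r$, except with probability $0.11$.

In a run of $\A_r$, let $V$ be the set of points outside $H$ that are sampled or queried. Each queried point of $V$ has $Q_\X$-mass at most $\sigma$. The sampled points of $V$ have expected total mass at most $m\sigma^2\le10^{-4}\sigma$. Hence $Q_\X(V)\le(q+1)\sigma$, except with probability $10^{-4}$.

Condition on the examples, the coins of $\A$ and the answers to its queries. This fixes $h$ and $V$, while the values of $F$ outside $V$ remain independent draws from $r$. Their contribution to $e_F(h)$ has mean at least $\err_Q(h)-Q_\X(V)$ and variance at most $\sigma^2$. So, apart from a further probability of $1/400$, we have $\err_Q(h)\le e_F(h)+(q+21)\sigma$. The first claim follows because $(q+61c)\sigma\le\xi$.
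\end{proof}

\subsection{Reshaping the Data}

Fix $K\in[1,2]$ and predictors $p,r$. For $x\notin H$, let
\[
w(x,y)=\min\Bigl(K,\frac{r(y\mid x)}{p(y\mid x)}\Bigr),\qquad s(x,y)=\bigl(r(y\mid x)-Kp(y\mid x)\bigr)_+ .
\]
For $x\in H$, let $w=1$ and $s=0$. Define the \emph{reshaped measure} $M$ and the \emph{discrepancy} $\Delta$ of a test $\psi$ by
\[
M(x,y)=w(x,y)P(x,y)+s(x,y)D(x),\qquad \Delta(\psi)=P(\psi)-D_p(\psi).
\]
Since $r(y\mid x)=w(x,y)p(y\mid x)+s(x,y)$, we have
\begin{equation}\label{eq:transfer}
M(\psi)-D_r(\psi)=\Delta(w\psi).
\end{equation}
In particular, $M$ has total mass $Z=1+\Delta(w)$. Put $Q=M/Z$.

To sample from $Q$, draw $(x,y)\sim P$. Output $(x,y)$, $(x,0)$ or $(x,1)$ with respective probabilities $w(x,y)/3$, $s(x,0)/3$ and $s(x,1)/3$, and otherwise try again. An attempt succeeds with probability $Z/3$. If $Z\ge3/4$, then $Q_\X\le4D$, so by \eqref{eq:light} the distribution $Q$ meets the conditions of Lemma~\ref{lem:sim}. So does $D_r$, which we can sample by relabeling examples.

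Let $\tau>0$ be a tolerance. For a test $\psi:\X\times\zo\to[-2,2]$, the operation $\textsc{Check}(\psi)$ estimates $\Delta(\psi)$ to within $\tau/4$ from fresh examples. If the estimate has absolute value at most $3\tau/4$, the check \emph{passes}. Otherwise it \emph{updates} $p$. For every $x\notin H$, it adds
\[
\pm\frac\tau8\bigl(\psi(x,1)-\psi(x,0)\bigr)
\]
to the logit $\ln\frac{p(x)}{1-p(x)}$, with the sign of the estimate, and then clips $p(x)$ to $[\rho,1-\rho]$. We represent $p$ by its list of updates, and we write $\hat p(x)=\one[p(x)\ge1/2]$.

\begin{algorithm}[h]
\caption{$\textsc{Fit}(r)$, with parameters $K,\tau$ and failure probability $\beta$}
\begin{algorithmic}[1]
\State Estimate to within $0.05$ the probability that $\A_r$ rejects examples from $D_r$. If the estimate exceeds $0.2$, return $\bot$.
\State Set $p\gets r$. Below, whenever a check updates $p$, redefine $w,s,Q$ and go back to line 3.
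\State $\textsc{Check}(w)$.
\State Draw $O(m\log(\Lambda/(\tau\beta)))$ hybrid tests $\phi$ for $(\one[\A_r\text{ rejects}],Q,D_r)$. Run $\textsc{Check}(w\phi)$ for each.
\State Run $\A_r$ on $O(\log(\Lambda/(\tau\beta)))$ independent samples from $Q^m$. Estimate the $Q$-error of each resulting hypothesis to within $\xi/2$, and let $h$ have the least estimate.
\State Run $\textsc{Check}$ on each of the following tests, where the last is defined to be $0$ on $H$:
\[
w\cdot\one[h(x)\ne y],\qquad w\cdot\one[\hat p(x)\ne y],\qquad (1-Kw)_+,\qquad \frac1\Lambda\ln\frac{p(y\mid x)}{r(y\mid x)}.
\]
\State Return $(p,h)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fit}
Let $r$ be as in Lemma~\ref{lem:sim}, and let $\tau\le\min(\xi,1/(16m))$. With probability at least $1-\beta$, both of the following hold.
\begin{enumerate}
\item If $D\in\mcF$, then $\textsc{Fit}(r)$ does not return $\bot$.
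\item If it returns $(p,h)$, then $|\Delta(\psi)|\le\tau$ for the four tests of line 6, and
\begin{equation}\label{eq:cert}
\err_M(h)\le c\cdot\err_M(g)+\eps+5\xi\qquad\text{for all }g\in\mcC.
\end{equation}
\end{enumerate}
The procedure uses $\poly(1/\tau,\Lambda,\log(1/\beta))$ examples. Running it, or evaluating $p$ at a point, takes $\poly(t,|H|,1/\tau,\Lambda,\log(1/\beta))$ steps, where an evaluation of $r$ counts as one step.
\end{lemma}

\begin{proof}
Suppose for now that all estimates are accurate. Then a check that passes has $|\Delta(\psi)|\le\tau$, and a check that updates has $|\Delta(\psi)|\ge\tau/2$ and uses the correct sign.

\paragraph{There are few updates.}
As a function of the logit $z$, the loss at $x\notin H$ is $\ln(1+e^z)-P(1\mid x)z$. Its derivative is $p(x)-P(1\mid x)$, and its second derivative lies in $[0,1/4]$. Moreover,
\[
\Delta(\psi)=\E_{x\sim D}\bigl[(P(1\mid x)-p(x))(\psi(x,1)-\psi(x,0))\bigr],
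\]
and points of $H$ contribute nothing to this expectation. An update moves each logit by at most $\tau/2$. Before clipping, it therefore lowers $L(p)$ by at least $\frac\tau8\cdot\frac\tau2-\frac18(\frac\tau2)^2=\frac{\tau^2}{32}$. Clipping cannot raise the loss, because $P(1\mid x)\in[\rho,1-\rho]$. So there are $O(\Lambda/\tau^2)$ updates.\footnote{Rounding each new value $p(x)$ to $O(\log(1/(\rho\tau)))$ bits, within $[\rho,1-\rho]$, loses at most half of this progress. Finite precision therefore suffices.}

\paragraph{The output is correct.}
By Lemma~\ref{lem:sim}, line 1 does not reject when $D\in\mcF$. Whether or not $D\in\mcF$, if line 1 does not reject, then $\A_r$ rejects $D_r$ with probability at most $1/4$. Once line 3 passes, $|Z-1|\le\tau$.

Suppose that $\A_r$ rejects $Q$ with probability more than $1/2$. By \eqref{eq:hybrid}, the variable $Y=Q(\phi)-D_r(\phi)\le1$ has mean more than $1/(4m)$. So $Y>1/(8m)$ with probability at least $1/(8m)$, and with high probability line 4 draws such a test. By \eqref{eq:transfer}, this test has
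\[
\Delta(w\phi)=Z\cdot Q(\phi)-D_r(\phi)\ge Y-\tau>\tau,
\]
so line 4 makes an update.

Hence, whenever line 5 is reached, $\A_r$ accepts $Q$ with probability at least $1/2$. By Lemma~\ref{lem:sim}, each run yields a hypothesis of $Q$-error at most $c\cdot\opt_Q+\eps+\xi$ with probability at least $0.35$. With high probability, then, $\err_Q(h)\le c\cdot\opt_Q+\eps+2\xi$. Multiplying by $Z\le1+\xi$ gives \eqref{eq:cert}.

\paragraph{Resources.}
Every step uses fresh examples. By Hoeffding's inequality and a union bound over the $O(\Lambda/\tau^2)$ passes, the stated number of examples makes the total failure probability at most $\beta$. The procedure returns $\bot$ if it exceeds its budget or if line 5 finds no hypothesis; these events are among the failures.

To evaluate $p(x)$, we replay the updates in order. Each needs the previous predictor only at the same point $x$, since $w(x,\cdot)$ and $\hat p(x)$ are determined by $p(x)$ and $r(x)$. A hybrid test has its other examples stored. Evaluating it takes one run of $\A$ and at most $q$ evaluations of $r$, and no evaluation of $p$. The bound on the number of steps follows.
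\end{proof}

\subsection{Proof of Theorem~\ref{thm:agnostic}}

\begin{proof}
It suffices to obtain the error bound with $9\xi$ in place of $\xi$, for $\xi\le1/9$. Preprocess with $\rho=\xi$ and $W=2$. Let $r=1/2$ outside $H$, and run $\textsc{Fit}(r)$ with $K=1$, $\tau=\min(\xi,1/(16m))$ and $\beta=0.01$. Reject if it does, and otherwise output $\hat p$. Completeness and the resource bounds follow from Section~\ref{sec:prep} and Lemma~\ref{lem:fit}.

For soundness, consider $x\notin H$. If $y=\hat p(x)$, then $w\le1$ and $s=0$, so $M(x,y)\le P(x,y)$. If $y\ne\hat p(x)$, then $w=1$, so $M(x,y)\ge P(x,y)$. On $H$ the two measures agree. Summing over the points where $g$ and $\hat p$ differ gives, for every $g\in\mcC$,
\[
\err_P(\hat p)-\err_P(g)\le\err_M(\hat p)-\err_M(g).
\]
Let $u=D(\X\setminus H)/2\le1/2$. Under $D_r$, the error of $\hat p$ is $u$ and the error of $h$ is at least $u$. By \eqref{eq:transfer} and the first two tests of line 6, $\err_M(\hat p)\le u+\xi$ and $\err_M(h)\ge u-\xi$. Now \eqref{eq:cert} gives $\err_M(g)\ge u/c-\eps-6\xi$. Therefore
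\[
\err_P(\hat p)-\err_P(g)\le\tfrac12(1-1/c)+\eps+7\xi.
\]
Undoing the label flips adds at most $2\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:semi}}

We now use the parameters
\[
\theta=\frac\gamma{22},\quad K=1+\theta,\quad \xi=\theta\eps,\quad \rho=\frac{\xi}{c},\quad W=\frac1\rho,\quad
\tau=\min\Bigl(\frac1{16m},\frac{\theta\xi}{6c\Lambda}\Bigr).
\]
The next lemma says that a call to $\textsc{Fit}$ either returns a good hypothesis or substantially lowers the loss.

\begin{lemma}\label{lem:stage}
If $\textsc{Fit}(r)$ returns $(p,h)$ and the conclusions of Lemma~\ref{lem:fit} hold, then
\[
\err_P(h)\le K^2(c\cdot\opt_P+\eps)+\frac{6c}\theta\bigl(L(r)-L(p)\bigr)+12\xi.
\]
\end{lemma}

\begin{proof}
Let $\kappa=\E_{x\sim D}\mathrm{KL}\bigl(p(\cdot\mid x)\,\|\,r(\cdot\mid x)\bigr)$. For $a,b\ge0$, the AM--GM inequality gives $a\le(1+\theta)b+(1+1/\theta)(\sqrt a-\sqrt b)^2$. Hence $(a-Kb)_+\le\frac2\theta(\sqrt a-\sqrt b)^2$. The KL divergence at $x$ is at least $\sum_y(\sqrt{p(y\mid x)}-\sqrt{r(y\mid x)})^2$, so both of
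\[
\E_{x\sim D}\sum_y\bigl(r(y\mid x)-Kp(y\mid x)\bigr)_+
\qquad\text{and}\qquad
\E_{x\sim D}\sum_y\bigl(p(y\mid x)-Kr(y\mid x)\bigr)_+
\]
are at most $2\kappa/\theta$.

The first quantity is the total mass that $s$ contributes to $M$. Since $w\le K$, we get
\[
\err_M(g)\le K\err_P(g)+2\kappa/\theta\qquad\text{for every }g.
\]
The second quantity equals $D_p((1-Kw)_+)$. Since $1\le Kw+(1-Kw)_+$, the third test of line 6 gives
\[
\err_P(h)\le K\err_M(h)+P\bigl((1-Kw)_+\bigr)\le K\err_M(h)+2\kappa/\theta+\tau.
\]
Combining these two bounds with \eqref{eq:cert}, and using $K\le2$, we obtain
\[
\err_P(h)\le K^2(c\cdot\opt_P+\eps)+6c\kappa/\theta+11\xi.
\]
Finally, $\ln\frac{p(y\mid x)}{r(y\mid x)}$ has mean $L(r)-L(p)$ under $P$ and mean $\kappa$ under $D_p$. By the fourth test, $\kappa\le L(r)-L(p)+\Lambda\tau$. The lemma follows because $6c\Lambda\tau/\theta\le\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
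Let $B=c\cdot\opt+\eps$. Then $\xi\le\theta B$ and $c\cdot\opt_P+\eps\le B+c\rho\le KB$. Put
\[
J=\bigl\lceil6c\,(2+\ln(1/\eps))/\theta^2\bigr\rceil.
\]
The learner runs for $\lceil\log_2(1/\xi)\rceil$ epochs. It maintains a classifier $h_0$ and a number $\eta\ge\max(\eps,\err_P(h_0))$, starting with $h_0=0$ and $\eta=1$. An epoch has three steps.
\begin{enumerate}
\item Let $r_0$ be the predictor that, outside $H$, gives the label $1-h_0(x)$ probability $\eta'=\min(\eta,1/2)$.
\item For $j=1,\dots,J$, compute $(r_j,h_j)=\textsc{Fit}(r_{j-1})$. Reject if any call returns $\bot$.
\item Estimate $\err_P(h_j)$ to within $\xi$ for each $j\in[J]$. Replace $h_0$ by the hypothesis with the least estimate $e$, and replace $\eta$ by $\max(\eps,e+\xi)$.
\end{enumerate}
We set the confidence parameters so that all calls and estimates succeed with probability at least $0.99$. Completeness then follows from Lemma~\ref{lem:fit}.

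\paragraph{Soundness.}
At the start of an epoch,
\[
L(r_0)\le\err_P(h_0)\ln\frac1{\eta'}+\ln\frac1{1-\eta'}\le\eta\bigl(\ln(1/\eps)+2\bigr).
\]
The loss is nonnegative, so some $j$ has $L(r_{j-1})-L(r_j)\le L(r_0)/J\le\theta^2\eta/(6c)$. For this $j$, Lemma~\ref{lem:stage} gives $\err_P(h_j)\le K^3B+\theta\eta+12\xi$. Since $K^3\le1+4\theta$, the new value of $\eta$ is at most
\[
K^3B+\theta\eta+14\xi\le(1+18\theta)B+\theta\eta.
\]
After the last epoch, $\eta\le\frac{1+18\theta}{1-\theta}B+\xi\le(1+21\theta)B$. We output $h_0$. Undoing the label flips adds at most $\rho\le\theta B$, so its error is at most $(1+\gamma)B$. It is an output of $\A$, so it lies in $\mcC$ if $\A$ is proper.

\paragraph{Resources.}
There are polynomially many calls to $\textsc{Fit}$, and each uses polynomially many examples. Each call multiplies the time needed to evaluate the current predictor by $\poly(ct/(\gamma\eps))$. This growth does not carry over between epochs, because $h_0$ can always be evaluated in time $t$. The total time is therefore $(ct/(\gamma\eps))^{O(J)}$.
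\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The randomized Exponential Time Hypothesis (rETH; see \cite{IP01} for the deterministic version) asserts that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$. In this section $c>1$ is a constant, $n=2^b$ is sufficiently large in terms of $c$, and $\eps=1/n$. The degrees hidden in $\poly(\cdot)$ do not depend on $c$.

\begin{theorem}\label{thm:lower}
For every constant $c>1$ there are classes $\mcC_n$ on $\zo^n$ with the following properties over the uniform distribution.
\begin{enumerate}
\item $\mcC_n$ has a proper $(c,\eps)$-TL-Q algorithm with time $\poly(n)$.
\item Under rETH, there is a constant $a>0$, independent of $c$, such that no sample-based testable learner for $\mcC_n$ runs in time $n^{a(c-1)\log_2(1/\eps)}$ for all large $n$. This holds even if soundness is required only when $\opt=0$, and only with error $\sqrt\eps$.
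\end{enumerate}
\end{theorem}

For $c\ge2$ and fixed $\gamma$, this matches the exponent in Theorem~\ref{thm:semi} up to a constant factor.

\subsection{The Concept Class}

Set
\[
\lambda=1-1/c,\qquad \ell=\Bigl\lfloor\frac{b}{8\log_2(1/\lambda)}\Bigr\rfloor,\qquad N=\ell b.
\]
Since $\ln(1/\lambda)\le1/(c-1)$, we have $\ell=\Omega((c-1)b)$. Let $\F$ be the field with $2^{b^3}$ elements, represented as vectors in $\F_2^{b^3}$.

\paragraph{The polynomials.}
Introduce variables $z_i$ and $a_i$ for $i\in[N]$, and a variable $e_C$ for each clause $C$ of at most three literals in the $z_i$. Let $\mathrm{viol}_C(z)$ be the product of $1-z_i$ over the positive literals of $C$ and of $z_i$ over the negative ones. Define
\[
V_0(e,a,z)=\prod_C\bigl(1-e_C\,\mathrm{viol}_C(z)\bigr)\prod_{i=1}^N(1-z_i+z_ia_i).
\]
Let $U$ be the space of all $\F$-valued assignments $u=(e,a,z)$. Split the $z$-variables into $\ell$ groups of size $b$. For $k\in[\ell]$, let $V_k(u)$ be the sum of $V_{k-1}$ over the $n$ points obtained from $u$ by replacing group $k$ with a Boolean vector. Each $V_k$ has $O(N^3)$ variables and degree at most $d=O(N^3)$.

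If $e$ is the indicator vector of the clauses of a formula, then $V_\ell(e,a,\cdot)$ is the sum of the distinct monomials $\prod_{i:z_i=1}a_i$ over its satisfying assignments $z$. By the Schwartz--Zippel lemma, one evaluation of $V_\ell$ with random $a$ decides satisfiability with error at most $N/|\F|$.

\paragraph{The concepts.}
A \emph{block} is a triple $(u,A,v)\in U\times\F_2^{2b\times b^3}\times\F_2^{2b}$. Define
\[
\hash_k(u,A,v)=A\,V_k(u)+v\in\F_2^{2b}.
\]
On a uniform block, this takes each of its $n^2$ values with equal probability. We read $x\in\zo^n$ as $\ell$ blocks $x^{(1)},\dots,x^{(\ell)}$ followed by unused bits; the blocks occupy only $O_c(b^{10})$ bits.

Let $I$ consist of the first $\lceil\lambda^2n^2\rceil$ strings of $\F_2^{2b}$, and let $\pi=|I|/n^2\in[\lambda^2,\lambda^2+n^{-2}]$. Put
\[
S_k=\{x:\hash_k(x^{(k)})\in I\},\qquad T_k=\{x:\hash_k(x^{(k)})=0\}.
\]
The class $\mcC_n$ consists of the zero function and, for $k\in[\ell]$, the indicator $g_k$ of $S_1\cap\dots\cap S_{k-1}\cap T_k$.

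\subsection{Recovering a Polynomial from a Correlated Function}

We use two known decoding algorithms.

\begin{fact}[\cite{GL89}]\label{fact:gl}
Given $\beta>0$ and oracle access to $G:\F_2^j\to\zo$, one can output in time $\poly(j,1/\beta)$ a list of $O(1/\beta^2)$ vectors that, with probability at least $1/2$, contains every $z$ with $|\E_{x}[G(x)(-1)^{\langle x,z\rangle}]|\ge\beta$.
\end{fact}

\begin{fact}[\cite{STV01}]\label{fact:stv}
There is a constant $C_0$ with the following property. Given $d$, a number $\beta>C_0\sqrt{d/|\F|}$, and oracle access to $\Psi:\F^j\to\F$, a randomized algorithm outputs a list of randomized oracle machines. For any polynomial of degree at most $d$ that agrees with $\Psi$ on at least a $\beta$ fraction of inputs, with probability at least $1/2$ some machine on the list, with oracle $\Psi$, computes that polynomial on every input with bounded error. The algorithm and the machines run in time $\poly(j,d,1/\beta,\log|\F|)$.
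\end{fact}

For a $\zo$-valued function $G$ of one block, define
\[
\bias_k(G)=\max_{\chi\ne0}\bigl|\E[G\cdot(-1)^{\langle\chi,\hash_k\rangle}]\bigr|,
\]
where the block is uniform. If $\omega:\F_2^{2b}\to\mathbb R$ has $\E\omega=0$ and $\E|\omega|\le2$, then expanding $\omega$ in the Fourier basis gives
\begin{equation}\label{eq:fourier}
\bigl|\E[G\cdot\omega(\hash_k)]\bigr|\le2n^2\,\bias_k(G).
\end{equation}

\begin{lemma}\label{lem:decode}
There is an algorithm that is given $\alpha\ge2^{-b^{2.5}}$, a subroutine for $V_k$, and the ability to sample and evaluate functions $G$ from some distribution. It either reports failure or outputs a randomized program. The algorithm and the program take $\poly(n/\alpha)$ steps, counting each call as one step. The program calls a single fixed $G$, and never calls the sampler or the subroutine. Except with probability $2^{-n/2}$:
\begin{enumerate}
\item Any program that is output computes $V_k$ on every input with error probability at most $2^{-n}$.
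\item If $\E_G\bias_k(G)\ge\alpha$, then a program is output.
\end{enumerate}
\end{lemma}

\begin{proof}
We generate candidate programs, test them, and correct one that passes.

\paragraph{Generating candidates.}
Define a random function $\Psi:U\to\F$ as follows. Sample $G$. Choose $i\in[2b]$, the vector $v$, and all rows of $A$ except row $i$, uniformly at random. On input $u$, view $G(u,A,v)$ as a function of row $i$, apply Fact~\ref{fact:gl} with threshold $\alpha/(4b)$, and return a random entry of the list. All random choices are made once and used for every $u$.

Suppose that $\E_G\bias_k(G)\ge\alpha$. Let $\chi$ attain $\bias_k(G)$. With probability at least $1/(2b)$ we have $\chi_i=1$. In that case $(-1)^{\langle\chi,\hash_k\rangle}$ equals $(-1)^{\langle A_i,V_k(u)\rangle}$ times a sign that does not depend on the row $A_i$. Hence, for uniform $u$, the Fourier coefficient of the restricted function at $V_k(u)$ has expected absolute value at least $\alpha/(2b)$. This absolute value is then at least $\alpha/(4b)$ with probability at least $\alpha/(4b)$.

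It follows that $\Pr_{\Psi,u}[\Psi(u)=V_k(u)]\ge2\beta$ for some $\beta=\Theta((\alpha/b)^3)$. So with probability at least $\beta$, the function $\Psi$ agrees with $V_k$ on at least a $\beta$ fraction of $U$. Since $\beta\ge2^{-O(b^{2.5})}$ and $|\F|=2^{b^3}$, Fact~\ref{fact:stv} applies. We run it on $O(n/\beta)$ independent choices of $\Psi$, and amplify every resulting machine by plurality vote. Except with probability $2^{-n}$, some candidate computes $V_k$ everywhere with error at most $2^{-n}$.

\paragraph{Testing and correcting.}
Compare each candidate with the subroutine on $O(nd)$ uniform inputs. Keep one that makes no mistake, and report failure if there is none. A correct candidate passes except with probability $O(nd)2^{-n}$. A candidate that errs with probability more than $1/(10(d+1))$ on a uniform input passes with probability at most $2^{-n}$. The latter bound does not depend on the assumption about the bias, and there are only $2^{\poly(b)}$ candidates.

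On input $u$, the final program picks a uniform $u'\in U$ and runs the kept candidate on $u+zu'$ for $d+1$ distinct nonzero $z\in\F$. It then interpolates to $z=0$. Each of these points is uniform, so the result is $V_k(u)$ with probability at least $9/10$. A plurality vote over $O(n)$ trials reduces the error to $2^{-n}$.
\end{proof}

Both applications below run for at most $2^{\poly(b)}$ steps. So with probability $1-o(1)$, the conclusions of Lemma~\ref{lem:decode} hold at every use and no recovered program ever errs. We assume this from now on.

\subsection{A Fast Learner with Queries}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
The learner always outputs the zero function or $\bot$. It first estimates $\mu=\Pr_{x\sim D}[f(x)=1]$ to within $\eps/4$. If the estimate is at most $3\eps/4$, it outputs zero, which then has error at most $\eps$. Otherwise $\mu\ge\eps/2$, and $O(n^2)$ examples contain $n$ positive ones with high probability.

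Let $\zeta=(\lambda-\lambda^2)/4$. With high probability, for each of the $2\ell$ sets $S_k$ and $T_k$, the fraction of these positive examples in the set is within $\zeta$ of the probability of the set conditioned on $f=1$. Call a set \emph{crowded} if this fraction exceeds $\lambda-\zeta$.

The learner starts with the explicit formula for $V_0$ and does the following for $k=1,\dots,\ell$.
\begin{enumerate}
\item Form a subroutine for $V_k$ from $n$ calls to the program for $V_{k-1}$. Use it to decide whether $S_k$ and $T_k$ are crowded.
\item If $T_k$ is crowded, reject. Otherwise, if $k=\ell$ or $S_k$ is not crowded, output zero.
\item Apply Lemma~\ref{lem:decode} with $\alpha=n^{-4}$, where $G$ is $f$ with all bits outside block $k$ fixed uniformly at random. Reject if it reports failure. Otherwise keep the program for $V_k$.
\end{enumerate}
Each program makes $\poly(n)$ membership queries and calls no earlier program. The total time is therefore $\poly(n)$.

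\paragraph{Soundness.}
By the first part of Lemma~\ref{lem:decode}, the programs are correct for every $D$ and $f$. Suppose that the learner outputs zero in round $k$. Every $g_j$ is supported in a set that is not crowded, namely $T_j$ if $j\le k$ and $S_k$ if $j>k$. Hence $\Pr[g_j=1\mid f=1]\le\lambda$, and $\err(g_j)\ge(1-\lambda)\mu=\mu/c$. The zero function thus has error $\mu\le c\cdot\opt$.

\paragraph{Completeness.}
Let $D$ be uniform. Then $\Pr[T_k\mid f=1]\le n^{-2}/\mu\le2/n$, so no $T_k$ is crowded. If $S_k$ is crowded, then $\Pr[S_k\mid f=1]\ge\lambda-2\zeta\ge\pi+\zeta$. This gives $\E[f\cdot(\one_{S_k}-\pi)]\ge\zeta/(2n)$. Applying \eqref{eq:fourier} with $\omega=\one_I-\pi$ shows that $\E_G\bias_k(G)\ge\zeta/(4n^3)\ge n^{-4}$. So step 3 does not reject.
\end{proof}

\subsection{A Fast Learner with Samples Would Refute rETH}

\begin{lemma}\label{lem:climb}
Let $\B$ be a sample-based testable learner for $\mcC_n$ with the weak soundness guarantee of Theorem~\ref{thm:lower} and time $t\le n^\ell$. Given subroutines for $V_1,\dots,V_k$, one can construct, in $\poly(t)$ steps and calls, a program for $V_k$ that runs in time $\poly(t)$ and calls none of these subroutines.
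\end{lemma}

\begin{proof}
Let $E=S_1\cap\dots\cap S_{k-1}$. Membership in $E$ does not depend on block $k$, and its density is $\mu=\pi^{k-1}\ge\lambda^{2\ell}\ge n^{-1/4}\ge4\sqrt\eps$. Define two distributions.
\begin{itemize}
\item Under $P_0$, the point $x$ is uniform. Its label is $0$ outside $E$ and a fair coin inside $E$.
\item Under $P_1$, we first draw $(x,y)\sim P_0$. If $x\in E$, we redraw block $k$ uniformly, subject to $x\in T_k$ when $y=1$ and to $x\notin T_k$ when $y=0$.
\end{itemize}
The subroutines let us sample from $P_0$, from $P_1$, and uniformly from $E$. Indeed, to draw a block with a prescribed hash value, we choose $u$ and $A$ uniformly and solve for $v$.

Let $T$ run $\B$, and output $1$ if $\B$ returns a hypothesis whose empirical error on $O(1/\eps)$ further examples exceeds $1.5\sqrt\eps$. It uses $m'=O(t)$ examples.

Under $P_1$ the labels equal $g_k(x)$, so $\opt=0$. By soundness and Hoeffding's inequality, $T$ outputs $1$ with probability at most $0.11$.

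Unless a point repeats, which has probability at most $t^22^{-n}$, the examples that $\B$ receives from $P_0$ are distributed as uniform examples labeled by a randomly chosen function. By completeness, $\B$ returns a hypothesis with probability at least $0.89$. Every hypothesis has $P_0$-error at least $\mu/2\ge2\sqrt\eps$, so $T$ outputs $1$ with probability at least $0.88$.

By \eqref{eq:hybrid}, a hybrid test $\phi$ for $(T,P_0,P_1)$ satisfies $\E_\phi[P_0(\phi)-P_1(\phi)]\ge1/(2m')$. The two distributions agree outside $E$. Inside $E$,
\[
P_1(x,y)=P_0(x,y)\bigl(1+\omega_y(\hash_k(x^{(k)}))\bigr),
\]
where $1+\omega_y$ is a probability density with respect to the uniform distribution on $\F_2^{2b}$. Thus $\E\omega_y=0$ and $\E|\omega_y|\le2$, and
\[
P_1(\phi)-P_0(\phi)=\mu\E_{x\in E,\;y\in\zo}\bigl[\phi(x,y)\,\omega_y(\hash_k(x^{(k)}))\bigr].
\]

To sample $G$, draw $\phi$, a uniform $y$ and a uniform $x\in E$, and regard $\phi(x,y)$ as a function of block $k$ alone. By \eqref{eq:fourier}, $\E_G\bias_k(G)\ge\alpha$ for $\alpha=1/(4n^2m')\ge2^{-O_c(b^2)}$. Sampling $G$ uses the subroutines. Evaluating it does not: this is one run of $T$ on stored examples, and it takes time $\poly(t)$. Lemma~\ref{lem:decode} now gives the program.
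\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
Suppose that $\B$ runs in time $t\le n^{a'\ell}=2^{a'N}$ for all large $n$, where $a'\in(0,1]$ is a constant. We build programs for $V_1,\dots,V_\ell$ in order. At level $k$, we form a subroutine for $V_k$ from $n$ calls to the program for $V_{k-1}$, and apply Lemma~\ref{lem:climb}. No program calls an earlier one. Hence constructing and running the program for $V_\ell$ takes time $t^{C}\le2^{Ca'N}$, for an absolute constant $C$.

Given a 3-CNF formula on $N_0$ variables, choose the least $b$ with $N=\ell b\ge N_0$. Then $N=(1+o(1))N_0$, and one evaluation of $V_\ell$ decides satisfiability with bounded error. The total time is $2^{(Ca'+o(1))N_0}$, which contradicts rETH when $a'<\delta/C$. Since $\ell=\Omega((c-1)\log(1/\eps))$ with an absolute implied constant, the theorem follows.
\end{proof}

\end{document}
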